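# The Worst-Case Number of Hidden Modes in Distance-Based Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many modes of a distance-based formation can be hidden from one actuated agent. We study the linearized gradient dynamics of $n$ agents that occupy distinct positions and form an infinitesimally rigid framework in $\mathbb R^d$. For an actuator with exactly $d$ neighbors, and under a rank condition, Goldgraber Casspi and Zelazo bounded the dimension of the uncontrollable subspace by $d(n-3)$. We prove that in the plane this bound can be improved by exactly one: the maximum is $2n-7$ for every $n\ge8$. For $d\ge3$ and $n>(d+1)^2$, the maximum under the same hypotheses lies between $d(n-4)$ and $d(n-3)-1$. When the degree of the actuator is unrestricted, the planar maximum is $2n-6$ for every $n\ge6$. Finally, we construct arbitrarily large minimally rigid planar formations whose controllable subspace has dimension at most $24$. With maximum degree at most $\Delta$, the controllable dimension always exceeds $\log n/\log\Delta$. For each $\Delta\ge11$, minimally rigid planar formations attain this order for infinitely many $n$.

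**Keywords:** Multi-agent systems, Formation control, Controllability, Rigidity theory.

## 1. Introduction

A team of robots can hold a shape by regulating the distances between selected pairs of its members. The usual controller descends the gradient of the distance errors, and it locally stabilizes infinitesimally rigid targets (Krick et al., 2009). If an operator or a disturbance acts on one agent, some modes of the linearized closed loop are never excited. How large can this hidden part be? Does a sparse sensing graph keep it small?

For consensus networks, such questions go back to Tanner (2004) and to the symmetry obstruction of Rahmani et al. (2009). Zhang et al. (2014) bound the controllable dimension from below by graph distances and from above by almost equitable partitions. Pan et al. (2020) develop these bounds for matrix weights, with lower bounds that require positive definite weights along paths. In a formation, every weight has rank one and is determined by the positions, so the weights cannot be designed edge by edge.

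The closest work is that of Goldgraber Casspi and Zelazo (2025). They identify the hidden rigid-body modes as the rotations about the actuator. For an actuator of degree $d$, they confine all hidden modes to an explicit subspace, whose dimension is $d(n-3)$ under a rank condition. They do not determine whether this bound can be approached, and they leave actuators of higher degree open. Their subsequent paper (2026) treats steady-state transmission zeros.

This paper makes two contributions, both for the linearized model of infinitesimally rigid formations with distinct agent positions. First, we determine how far the bound $d(n-3)$ can be improved. For a planar actuator of degree two and $n\ge8$, the exact maximum is $2n-7$. For $d\ge3$ and $n>(d+1)^2$, the bound can be lowered by at least one and at most $d$. We also obtain the exact planar maximum for unrestricted degree. Second, we show that minimal rigidity changes the worst case by at most an additive constant, for infinitely many $n$ in each dimension. A degree bound $\Delta\ge11$ forces order $\log n/\log\Delta$ controllable dimensions, and in the plane it forces no more.

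Section 2 collects background, and Section 3 states the extremal problem. Section 4 proves the bounds and constructs the frameworks that attain or approach them. Section 5 treats sparse formations.

*Notations.* We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $e_\ell$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. A *motion* $v\in\mathbb R^{dn}$ assigns a velocity $v_\ell\in\mathbb R^d$ to each agent. The neighbor set of agent $\ell$ is $\mathcal N_\ell$, and $p_{\rm cm}$ is the centroid. Throughout, $d\ge2$.

## 2. Preliminaries

This section recalls the facts from rigidity theory and linear systems that we use.

### 2.1 Rigidity of Frameworks

A *framework* consists of a simple graph on $n$ agents and positions $p_1,\dots,p_n\in\mathbb R^d$. The *stretch* of an edge $(\ell,j)$ under a motion $v$ is $\langle p_\ell-p_j,v_\ell-v_j\rangle$. The rigidity matrix $R$ maps $v$ to its vector of stretches. The stiffness matrix $L=R^\top R$ acts by
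$$
(Lv)_\ell=\sum_{j\in\mathcal N_\ell}\langle p_\ell-p_j,\,v_\ell-v_j\rangle\,(p_\ell-p_j).\tag{1}
$$

A *rigid-body motion* (RBM) has the form $v_\ell=\xi+\Omega p_\ell$, with $\Omega$ skew-symmetric. The zero set of a nonzero field $x\mapsto\xi+\Omega x$ is empty or is an affine subspace of dimension at most $d-2$. A framework is *infinitesimally rigid* if $E_0:=\ker L$ consists of RBMs. It is *minimally rigid* if it also has exactly $dn-d(d+1)/2$ edges. Attaching a new agent by $d$ linearly independent edges preserves both properties.

We call a framework *admissible* if it is infinitesimally rigid and its positions are distinct and affinely span $\mathbb R^d$. The edge vectors at each agent then span $\mathbb R^d$. Otherwise, moving that agent alone in a direction normal to its edges would be an RBM, and all agents would lie in a hyperplane.

### 2.2 Controllable Subspaces

The controllable subspace of $\dot x=-Lx+Bw$ is
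$$
\mathcal C=\sum_{k\ge0}\operatorname{Im}L^kB .
$$
It is the smallest $L$-invariant subspace containing $\operatorname{Im}B$. The *hidden subspace* is $\overline{\mathcal C}=\mathcal C^\perp$. The orthogonal projection $P_0$ onto $E_0$ is a polynomial in $L$, so $\operatorname{Im}P_0B\subseteq\mathcal C$.

## 3. Problem Formulation

Linearizing the gradient law at an admissible framework, with an input at agent $i$, gives
$$
\dot x=-Lx+Bw,\qquad B=e_i\otimes I_d .
$$
As shown by Goldgraber Casspi and Zelazo (2025), the hidden RBMs form the space $\mathcal R_i=E_0\cap\ker B^\top$ of rotations about $p_i$, of dimension $d(d-1)/2$. We will also need its complement.

**Lemma 1 (Controllable RBMs).** *The space $\mathcal M_i:=E_0\cap\mathcal R_i^\perp$ has dimension $d$, lies in $\mathcal C$, and contains a nonzero translation.*

*Proof.* The dimension follows from $\dim E_0=d(d+1)/2$. The orthogonal complement of $\operatorname{Im}P_0B$ in $E_0$ is $\mathcal R_i$, so $\mathcal M_i=\operatorname{Im}P_0B\subseteq\mathcal C$. Choose $w\ne0$ such that $p_{\rm cm}-p_i$ is a multiple of $w$. The inner product of $\mathbf 1\otimes w$ with the rotation $v_\ell=\Omega(p_\ell-p_i)$ is $n\langle w,\Omega(p_{\rm cm}-p_i)\rangle=0$. ∎

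Suppose now that $\deg(i)=d$. Call an agent *remote* if it is neither $i$ nor a neighbor of $i$. Put
$$
b_j=e_j\otimes(p_j-p_i)\quad(j\in\mathcal N_i),\qquad
\mathcal K_i=\operatorname{Im}B\oplus\operatorname{span}\{b_j\}.
$$
The space $\mathcal K_i$ has dimension $2d$, and its elements vanish at remote agents. By (1) and the independence of the edges at $i$, we have $\mathcal K_i=\operatorname{Im}B+\operatorname{Im}LB$. Hence
$$
\mathcal K_i+\mathcal M_i\subseteq\mathcal C.\tag{2}
$$

The space $\mathcal T_i=\mathcal K_i^\perp$ is the local rotational subspace of Goldgraber Casspi and Zelazo (2025). Taking orthogonal complements in (2) gives their inclusion
$$
\overline{\mathcal C}\subseteq\mathcal R_i\oplus(\mathcal T_i\cap\operatorname{Im}R^\top).
$$
Their *rank condition* $P_0\mathcal T_i=E_0$ is equivalent to $\mathcal K_i\cap E_0=\{0\}$, and it yields $\dim\overline{\mathcal C}\le d(n-3)$. In the plane the condition is automatic for $n\ge5$, because an RBM that vanishes at two remote agents is zero.

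**Definition 2 (Worst-Case Hidden Dimension).** Let $\mathsf H_d(n)$ be the maximum of $\dim\overline{\mathcal C}$ over admissible frameworks of $n$ agents in $\mathbb R^d$ that satisfy $\deg(i)=d$ and the rank condition.

## 4. Extremal Characterization of Hidden Modes

We first show that (2) is strict in every sufficiently large admissible framework. We then construct frameworks in which its two sides differ by at most one dimension for $d=2$, and by at most $d$ dimensions in general.

### 4.1 An Obstruction to Equality

By (1), moving one agent acts on its neighbors through a quadratic vector field. Such a field can rarely agree with an RBM.

**Lemma 3 (Quadratic Fields and RBMs).** *Consider an admissible framework, vectors $q,g\in\mathbb R^d$, and an RBM $v$. At most $d+1$ agents $\ell$ satisfy*
$$
v_\ell=\langle p_\ell-q,g\rangle\,(p_\ell-q)\ne0 .
$$

*Proof.* Write $v_\ell=\xi+\Omega z$ with $z=p_\ell-q$, and put $s=\langle z,g\rangle$. For an agent as in the statement, $s\ne0$. Thus $sI-\Omega$ is invertible and $z=(sI-\Omega)^{-1}\xi$. In particular, $s$ determines the agent. Moreover,
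$$
s\det(sI-\Omega)-g^\top\operatorname{adj}(sI-\Omega)\,\xi=0,
$$
and the left side is a monic polynomial in $s$ of degree $d+1$. ∎

**Proposition 4 (Strict Inclusion).** *Consider an admissible framework with $\deg(i)=d$. If $n>(d+1)^2$, or if $d=2$ and $n\ge8$, then $\mathcal C\ne\mathcal K_i+\mathcal M_i$.*

*Proof.* Suppose that $\mathcal C=\mathcal K_i+\mathcal M_i$. We first claim that $\mathcal C=\mathcal K_i+L\mathcal K_i$. Let $v\in\mathcal C$ be orthogonal to $\mathcal K_i+L\mathcal K_i$, and write $v=v'+v''$ with $v'\in\mathcal K_i$ and $v''\in\mathcal M_i$. Then $\langle v,Lv\rangle=\langle v,Lv'\rangle=0$. Hence $v\in E_0\cap\ker B^\top\subseteq\mathcal C^\perp$, so $v=0$. This proves the claim.

By Lemma 1, $\mathcal C$ contains a motion that is nonzero at every agent. Since $\operatorname{Im}LB\subseteq\mathcal K_i$, the claim implies that every remote agent lies in the support of some $Lb_j$.

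On the remote agents, $Lb_j$ agrees with an RBM, because $Lb_j\in\mathcal K_i+\mathcal M_i$. By (1), its value at a remote agent $\ell$ is either zero or
$$
-\langle p_\ell-p_j,\,p_j-p_i\rangle\,(p_\ell-p_j).
$$
Lemma 3 shows that its support contains at most $d+1$ remote agents. Therefore $n\le1+d+d(d+1)=(d+1)^2$.

For $d=2$, choose $j$ such that $Lb_j$ is nonzero at some remote agent. The corresponding RBM is nonzero at no more than three remote agents and vanishes at no more than one. Hence $n\le7$. ∎

### 4.2 An Axial Construction

Write $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$, and let $N=n-d-1\ge3$. The construction has parameters $h>0$, $\delta>0$ and $t\in\mathbb R^N$. Put $\rho=h\delta$ and $\gamma=d/(d-1)$. Let $\omega_1,\dots,\omega_d\in\mathbb R^{d-1}$ be the vertices of a centered regular simplex with $\|\omega_j\|^2=\rho$. Then
$$
\sum_j\omega_j=0,\qquad \sum_j\omega_j\omega_j^\top=\gamma\rho I,\qquad
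\langle\omega_j-\omega_l,\omega_j\rangle=\gamma\rho\quad(l\ne j).\tag{3}
$$

Place the actuator at $(h,0)$, place $d$ *hubs* at $(0,\omega_j)$, and place $N$ *axial agents* at $(t_k,0)$. Join each hub to every other agent, and join axial agent $k$ to axial agent $k+1$ for $1\le k<N$. The actuator has degree $d$. The path acts on axial velocities through the weighted Laplacian
$$
(Hx)_k=\sum_{|l-k|=1}(t_k-t_l)^2(x_k-x_l).
$$

We choose the parameters near the degenerate point
$$
t=(-1,1,\dots,1),\qquad h=\frac{N}{N-2},\qquad\delta=0.\tag{4}
$$
Define $S_0=\sum_k(t_k-h)$ and $S_1=\sum_k(t_k-h)t_k$. At (4) we have $S_0<0$ and $S_1=0$.

Near (4) there are smooth functions $u,\mu$ of $(t,h)$ satisfying
$$
\mu=d+\frac{d\,u}{(d-1)^2},\qquad u(\mu h-S_0)=S_0.\tag{5}
$$
For $d=2$, take $u=-1$ and $\mu=0$. For $d\ge3$, the expression $u(\mu h-S_0)-S_0$ is a quadratic in $u$ that is positive at $0$ and negative at $-1$. Take its unique root in $(-1,0)$, which is simple.

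Finally, define
$$
f(s)=s(s+\delta)+\Big(\frac{\mu}{d}-2\gamma\Big)h\delta,\qquad
f_k=f(t_k),\qquad \theta=\sum_k(t_k-h)t_kf_k ,
$$
and write $f$ also for the vector $(f_k)$. The next lemma solves the equations that will give an invariant subspace. It also shows that their solution separates the agents that coincide at (4).

**Lemma 5 (Choice of Positions).** *For every sufficiently small $\delta>0$, there is a solution $(t,h)$ near (4) of*
$$
S_1+\delta S_0=\mu h\delta,\tag{6}
$$
$$
d(t_k^2-1)f_k+(Hf)_k+\theta=0\qquad(1\le k\le N),\tag{7}
$$
*in which $h,t_1,\dots,t_N$ are distinct and nonzero.*

*Proof.* (i) *Existence.* Use $\varphi_k=t_k^2-1$ and $h$ as local coordinates. At $\delta=0$, equation (6) reads $S_1=0$. Subtracting it from (7) gives
$$
d\,t_k^2\varphi_k+(H\varphi)_k+\langle a,\varphi\rangle=0,\qquad a_l=(t_l-h)t_l .
$$
All these equations hold at (4), where $\varphi=0$. A vector $(\dot\varphi,\dot h)$ in the kernel of their Jacobian satisfies
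$$
(dI+H)\dot\varphi=-\langle a,\dot\varphi\rangle\mathbf 1 .
$$
Since $H\succeq0$ and $H\mathbf 1=0$, the vector $\dot\varphi$ is a multiple of $\mathbf 1$. But $\langle a,\mathbf 1\rangle=S_1=0$, so the right side vanishes and $\dot\varphi=0$. Then $\dot h=0$, because $\partial S_1/\partial h=-(N-2)\ne0$. The implicit function theorem gives solutions that tend to (4) as $\delta\to0$.

(ii) *Distinctness.* For small $\delta$, it only remains to separate $t_2,\dots,t_N$. Put
$$
G(s)=d(s^2-1)f(s)+\theta .
$$
As $\delta\to0$, the polynomials $f$ and $G$ tend to $s^2$ and $d(s^4-s^2)$. For small $\delta$, both are therefore strictly increasing on $[0.9,1.1]$, and this interval contains $t_2,\dots,t_N$.

Set $J_0=J_N=0$ and $J_k=(t_{k+1}-t_k)^2(f_{k+1}-f_k)$ for $1\le k<N$. Equation (7) becomes
$$
J_{k-1}=J_k-G(t_k).
$$
Let $\sigma\in\{-1,0,1\}$ be the sign of $J_{N-1}=-G(t_N)$. Suppose that $2\le k<N$ and that $J_k$ and $-G(t_{k+1})$ both have sign $\sigma$. Monotonicity of $f$ shows that $t_{k+1}-t_k$ has sign $\sigma$. Monotonicity of $G$ then shows that $-G(t_k)$ has sign $\sigma$, and hence so does $J_{k-1}$. By downward induction, $t_2,\dots,t_N$ is strictly monotone unless $\sigma=0$.

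If $\sigma=0$, the induction gives $J_1=0$ and $G(t_2)=0$, and also $G(t_1)=J_1=0$. Since $t_1\ne t_2$, the equation $J_1=0$ implies $f_1=f_2$, that is, $t_1+t_2=-\delta$. The common value $f_1=f_2$ is nonzero, so $G(t_1)=G(t_2)$ implies $t_1+t_2=0$. This contradicts $\delta>0$. ∎

**Proposition 6 (Few Controllable Modes).** *For every $n\ge d+4$, the framework given by Lemma 5 is admissible and satisfies the rank condition. It has $\dim\mathcal C\le4d$, and $\dim\mathcal C\le7$ if $d=2$.*

*Proof.* The actuator and the hubs form a complete framework on a $d$-simplex. Each axial agent is attached to the hubs by $d$ independent edges. Together with Lemma 5, this gives admissibility.

An RBM in $\mathcal K_i$ vanishes at the axial agents, so its first coordinate vanishes everywhere. At hub $j$ it is a multiple of $(-h,\omega_j)$, so it vanishes there too. It is therefore zero, which is the rank condition.

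Write $\equiv$ for equality modulo $\mathcal K_i+E_0$. In (1), the edges at the actuator contribute only elements of $\mathcal K_i$, so we may omit them. We compute $L$ on two families of motions, both with the actuator at rest.

(i) *Axial motions.* Let $X(\alpha,\beta,x)$ give hub $j$ the velocity $(\alpha,\beta\omega_j)$ and axial agent $k$ the velocity $(x_k,0)$. Subtracting $\beta\sum_jb_j$ and a translation shows that
$$
X(\alpha,\beta,x)\equiv X\big(0,0,\,x-(\alpha+h\beta)\mathbf 1\big).
$$
Under $X(\alpha,\beta,x)$, each edge from axial agent $k$ to a hub has stretch $s_k=t_k(x_k-\alpha)+\rho\beta$. By (1) and (3), applying $L$ gives

- $\big(d\,t_ks_k+(Hx)_k,\ 0\big)$ at axial agent $k$;
- $\big(-\sum_kt_ks_k,\ (\sum_ks_k+2d\gamma\rho\beta)\,\omega_j\big)$ at hub $j$.

Thus $LX(\alpha,\beta,x)\equiv X(0,0,x')$, where
$$
x'_k=d\,t_ks_k+(Hx)_k+\sum_l(t_l-h)s_l-2d\gamma\rho h\beta .
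$$
For $\sum_jb_j=X(-h,1,0)$ we have $s_k=h(t_k+\delta)$, and (6) gives $\sum_l(t_l-h)s_l=h\mu\rho$. For $y:=X(0,0,f)$ we have $s_k=t_kf_k$. The definition of $f$ and equation (7) now give, respectively,
$$
L\sum_jb_j\equiv dh\,y,\qquad Ly\equiv d\,y.\tag{8}
$$

(ii) *Transverse motions.* For $w\in\mathbb R^{d-1}$, put $c_j=\langle\omega_j,w\rangle$. Let $Y_w(\alpha,\beta,\tau)$ give hub $j$ the velocity $(\alpha c_j,\ \beta c_j\omega_j+\tau w)$ and leave all other agents at rest. The edge from axial agent $k$ to hub $j$ has stretch $s_kc_j$, where now $s_k=-\alpha t_k+\rho\beta+\tau$. The edge between hubs $j$ and $l$ has stretch $\gamma\rho\beta(c_j+c_l)$. Applying $L$ gives

- $\big(0,\ -\gamma\rho s_kw\big)$ at axial agent $k$;
- $\big(-c_j\sum_kt_ks_k,\ (\sum_ks_k+d\gamma\rho\beta)\,c_j\omega_j-\gamma^2\rho^2\beta w\big)$ at hub $j$.

The values at the axial agents are those of the RBM
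$$
(s,z)\mapsto\big(-a_1\langle z,w\rangle,\ (a_0+a_1s)w\big),\qquad
a_1=\gamma\rho\alpha,\quad a_0=-\gamma\rho(\rho\beta+\tau).
$$
Subtract this RBM and a multiple of $\sum_jc_jb_j=Y_w(-h,1,0)$. We obtain $LY_w(\alpha,\beta,\tau)\equiv Y_w(\alpha',0,\tau')$, where
$$
\alpha'=-\sum_k(t_k-h)s_k+\gamma\rho(\alpha+dh\beta),\qquad
\tau'=\gamma\rho\big(\tau+(1-\gamma)\rho\beta\big).
$$

For $Y_w(-h,1,0)$, equation (6) gives $\alpha'=h\rho(d-\mu)$ and $\tau'=-d\rho^2/(d-1)^2$. For $y_w:=Y_w(hu,0,\rho)$, we have
$$
\sum_k(t_k-h)s_k=h(\delta S_0-uS_1)=0
$$
by (5) and (6). Using the first equation of (5), we conclude that
$$
L\sum_jc_jb_j\equiv-\frac{d\rho}{(d-1)^2}\,y_w,\qquad Ly_w\equiv\gamma\rho\,y_w.\tag{9}
$$

(iii) *Dimension count.* The vector $\mathbf 1$ and the vectors $(c_j)_j$ span $\mathbb R^d$. By (8) and (9), the space
$$
\mathcal W=\mathcal K_i+E_0+\operatorname{span}\{y\}+\{y_w:w\in\mathbb R^{d-1}\}
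$$
is therefore $L$-invariant. It contains the mutually orthogonal spaces $\mathcal C$ and $\mathcal R_i$, so
$$
\dim\mathcal C\le2d+\frac{d(d+1)}2+1+(d-1)-\frac{d(d-1)}2=4d .
$$
If $d=2$, then $u=-1$ and $c_j\omega_j=\rho w$. Hence $y_w=Y_w(-h,1,0)\in\mathcal K_i$, and the bound drops to $7$. ∎

Combining the obstruction with the construction gives our main result.

**Theorem 7 (Worst Case for $\deg(i)=d$).** *For every $n\ge8$,*
$$
\mathsf H_2(n)=2n-7 .
$$
*For every $d\ge3$ and $n>(d+1)^2$,*
$$
d(n-4)\le\mathsf H_d(n)\le d(n-3)-1 .
$$

*Proof.* The rank condition gives $\dim(\mathcal K_i+\mathcal M_i)=3d$. By (2) and Proposition 4, $\dim\mathcal C\ge3d+1$, which proves the upper bounds. Proposition 6 proves the lower bounds. ∎

### 4.3 Over-Constrained Actuators

Lemma 3 also yields a bound that needs no assumption on $\deg(i)$.

**Theorem 8 (Worst Case for Arbitrary Degree).** *Consider an admissible framework in which every affine subspace of dimension $d-2$ misses at least $d+2$ unactuated agents. Then $\dim\overline{\mathcal C}\le d(n-3)$. Equality is attained in this class whenever $n-1$ is a multiple of $2d$ exceeding $d(d+1)$. In the plane, the maximum over all admissible frameworks is $2n-6$ for every $n\ge6$.*

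*Proof.* Suppose that $LBw=Bw'+v$ with $v\in\mathcal M_i$. At an agent $\ell\ne i$, the velocity $v_\ell$ is either zero or $-\langle p_\ell-p_i,w\rangle(p_\ell-p_i)$. By Lemma 3, $v$ is nonzero at no more than $d+1$ unactuated agents, so the hypothesis forces $v=0$. Then $w$ is orthogonal to every edge at $i$, and hence $w=w'=0$. Thus $\operatorname{Im}B+\operatorname{Im}LB+\mathcal M_i$ has dimension $3d$, which proves the bound. In the plane, the hypothesis is automatic for $n\ge6$.

For equality, take the complete graph with $p_i=0$. Place the other $N=n-1$ agents at distinct unit vectors satisfying
$$
\sum_\ell p_\ell=0,\qquad\sum_\ell p_\ell p_\ell^\top=\frac NdI,\qquad\sum_\ell p_\ell^{\otimes3}=0 .
$$
Such a set is a spherical $3$-design (Delsarte et al., 1977). Examples are the regular $N$-gons with $N\ge4$, and disjoint unions of rotated copies of $\{\pm e_1,\dots,\pm e_d\}$. The second identity shows that each hyperplane through the origin misses at least $N/d$ of these agents. The hypothesis therefore holds when $N>d(d+1)$.

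Let $g_w$ be the motion with velocities $\langle p_\ell,w\rangle p_\ell$. Expanding (1) gives, modulo $\operatorname{Im}B$,
$$
LBw=-g_w,\qquad Lg_w=(N+1)g_w-\frac Nd\,\mathbf 1\otimes w .
$$
The motions $Bw$, $g_w$ and $\mathbf 1\otimes w$ thus span an invariant subspace of dimension at most $3d$. ∎

**Remark 9 (Hidden Modes Outside $\mathcal T_i$).** In this example, the dilation $v_\ell=p_\ell$ is orthogonal to all three families. It is hidden, although it stretches every edge at the actuator. This confirms a possibility raised in the conclusion of Goldgraber Casspi and Zelazo (2025). Related spectral calculations for regular polygons, with normalized edge vectors, appear in Wang and Lu (2026).

## 5. Implications for Sparse Formations

The frameworks above have redundant edges, so one might expect minimal rigidity to give a much better bound. Large symmetry groups are also unavailable in that case: a minimally rigid planar framework has a point group of order at most six (Connelly et al., 2009). Nevertheless, its controllable dimension can remain bounded.

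We begin with the restriction imposed by the degrees. It adapts the distance argument of Zhang et al. (2014), with Lemma 1 taking the place of positivity of the weights.

**Proposition 10 (Degree Bound).** *An admissible framework with maximum degree at most $\Delta$ satisfies $\dim\mathcal C>\log n/\log\Delta$.*

*Proof.* Let $\kappa=\dim\mathcal C$. Then $\mathcal C=\sum_{k<\kappa}\operatorname{Im}L^kB$, so its elements are supported within graph distance $\kappa-1$ of $i$. Since $\mathcal C$ contains a nonzero translation, $n\le1+\Delta+\dots+\Delta^{\kappa-1}<\Delta^\kappa$. ∎

### 5.1 Two Planar Building Blocks

Each block has four *corners* $(a,b)$, with $a,b\in\{\pm1\}$. The corner $(a,b)$ is joined horizontally to $(0,b)$ and vertically to $(a,0)$. The blocks are designed so that an input at the origin moves all four corners with the same velocity.

The *base* has agents at $\{-1,0,1\}^2$, with the actuator at the origin. Besides the corner edges, it has

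- the four sides of the rhombus with vertices $(\pm1,0)$ and $(0,\pm1)$;
- the edge from $(-1,0)$ to $(1,0)$;
- edges from the actuator to $(1,0)$ and $(0,1)$.

It arises from a triangle by attaching agents with two independent edges each, so it is minimally rigid.

**Lemma 11 (The Base).** *Let $\mathcal W_0$ consist of the motions of the base in which the corners have a common velocity, the agents $(0,\pm1)$ have equal horizontal velocities, and the agents $(\pm1,0)$ have equal vertical velocities. Then $\dim\mathcal W_0=10$, and $\mathcal W_0$ is invariant under the stiffness matrix of the base.*

*Proof.* There are eight independent constraints on eighteen coordinates. Let $v\in\mathcal W_0$. The three edges on the coordinate axes contribute only to unconstrained coordinates. The horizontal corner edges contribute equally to the four corners and equally to $(0,\pm1)$. The vertical corner edges behave analogously.

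For the rhombus, put $s_{ab}=\langle(a,-b),\,v_{(a,0)}-v_{(0,b)}\rangle$. Its horizontal contributions at $(0,\pm1)$ differ by $-\sum_{a,b}ab\,s_{ab}$, and so do its vertical contributions at $(\pm1,0)$. With superscripts denoting coordinates,
$$
-\sum_{a,b}ab\,s_{ab}=2\sum_aa\,v^{(2)}_{(a,0)}+2\sum_bb\,v^{(1)}_{(0,b)}=0 .
$$
Thus each group of edges contributes an element of $\mathcal W_0$. ∎

The *cell* has thirteen agents: a *root* at the origin, the four corners, and the vertices of two rhombi. Besides the corner edges, it has

- the sides of the first rhombus, whose vertices are $(\pm2,0)$ and $(0,\pm1)$;
- three spokes, from the root to $(\pm2,0)$ and $(0,1)$;
- the images of these seven edges under $(x,y)\mapsto(y,x)$, which form the second rhombus and its spokes;
- the edge from $(1,1)$ to $(-1,-1)$.

**Lemma 12 (The Cell).** *The cell is minimally rigid. For each rotated and translated copy $\mathcal S$ of the cell, there are linear maps $\phi_0^{\mathcal S},\dots,\phi_7^{\mathcal S}$ from $\mathbb R^2$ to the motions of $\mathcal S$ with the following properties.*

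*(i) The motion $\phi_0^{\mathcal S}(w)$ moves only the root, with velocity $w$. The motion $\phi_7^{\mathcal S}(w)$ moves only the corners, each with velocity $w$. The other six maps move only vertices of the rhombi.*

*(ii) The stiffness matrix $L_{\mathcal S}$ of the copy satisfies $L_{\mathcal S}\phi_k^{\mathcal S}(w)=\sum_lc_{kl}\phi_l^{\mathcal S}(w)$, with scalars $c_{kl}$ independent of $\mathcal S$ and $w$.*

*Proof.* The cell has $23=2\cdot13-3$ edges. Each rhombus with its spokes is a triangle with two further agents attached by independent pairs of edges, so it is infinitesimally rigid. In a motion with no stretch and with the root fixed, the rhombi therefore rotate at some rates $\lambda_1,\lambda_2$. The corner $(a,b)$ then has velocity $(-\lambda_1b,\lambda_2a)$. The edge between opposite corners forces $\lambda_1=\lambda_2$. Hence the cell is minimally rigid.

Let $\mathcal X$ be the space of motions that are symmetric about the horizontal axis and satisfy two further conditions:

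- the root, the first rhombus and the corners move horizontally;
- the agents $(\pm2,0)$ have a common velocity, and the four corners have a common velocity.

The root, the pair $(\pm2,0)$, the pair $(0,\pm1)$ and the corners each contribute one parameter. The second rhombus contributes four. Thus $\dim\mathcal X=8$.

We check that $\mathcal X$ is invariant. The second rhombus with its spokes is symmetric about the horizontal axis, so its contribution lies in $\mathcal X$. Let $s$ be the horizontal velocity of $(\pm2,0)$ minus that of $(0,\pm1)$. The sides of the first rhombus contribute $(8s,0)$ at both agents $(\pm2,0)$ and $(-8s,0)$ at both agents $(0,\pm1)$. Its horizontal spokes and the horizontal corner edges also contribute elements of $\mathcal X$. All remaining edges have zero stretch.

Choose a basis $\psi_0,\dots,\psi_7$ of $\mathcal X$ with the supports described in (i), where $\psi_0$ and $\psi_7$ have velocity $(1,0)$ on their supports. The reflection $(x,y)\mapsto(y,x)$ is a symmetry of the cell. The stiffness matrix therefore acts on the reflected motions $\psi'_k$ with the same coefficients $c_{kl}$ as on the $\psi_k$. Put $\phi_k(w)=w_1\psi_k+w_2\psi'_k$. For a copy rotated by $O$, put $\phi_k^{\mathcal S}(w)=(I\otimes O)\phi_k(O^\top w)$. Both properties follow. ∎

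Property (ii) says that a cell responds in the same way in every orientation. We can thus attach many cells to one agent, rotate them to avoid collisions, and keep the same invariant description.

### 5.2 Minimally Rigid Frameworks

**Theorem 13 (Worst Case for Sparse Planar Formations).** *For all integers $\nu,r\ge1$, there is an admissible, minimally rigid planar framework with $\deg(i)=2$, maximum degree at most $6\nu+5$, and*
$$
n=9+12\sum_{s=1}^r(4\nu)^s,\qquad\dim\mathcal C\le10+14r .
$$
*In particular, among admissible minimally rigid planar frameworks with $\deg(i)=2$:*

*(i) for every $n=9+48\nu$, there is one with $\dim\overline{\mathcal C}\ge2n-24$;*

*(ii) for every $\Delta\ge11$, there are arbitrarily large ones with maximum degree at most $\Delta$ and $\dim\mathcal C\le10+28\log n/\log\Delta$.*

*Proof.* *Construction.* Start with the base, and let $Q_0$ be its set of corners. At level $s=1,\dots,r$, split $Q_{s-1}$ into pairs. For each pair of positions $q,q'$, perform the following step $\nu$ times. Choose a rotation $O$, and attach two cells rotated by $O$, identifying their roots with $q$ and $q'$. With $c=O(1,1)^\top$, add two *ties*, joining the corner $q+c$ to the corners $q'+c$ and $q'-c$. Let $Q_s$ be the set of all corners added at level $s$.

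At each step, only finitely many rotations make two agents coincide or make $c$ parallel to $q-q'$. Choose $O$ outside this finite set.

Level $s$ contains $(4\nu)^s$ cells, which gives the formula for $n$. A corner has at most three edges in its own block, at most two ties, and at most $6\nu$ edges in cells rooted at it. Every other agent has degree at most six.

*Minimal rigidity.* Each step adds $24$ agents and $48$ edges. Consider a motion with no stretch that fixes all earlier agents. By Lemma 12, the two new cells rotate about their roots, at rates $\lambda$ and $\lambda'$. Let $c^\perp$ be the rotation of $c$ by $90^\circ$. The stretches of the two ties are
$$
(\lambda-\lambda')\langle q-q',c^\perp\rangle,\qquad(\lambda+\lambda')\langle q-q',c^\perp\rangle .
$$
Hence $\lambda=\lambda'=0$, and the step preserves minimal rigidity.

*Controllable subspace.* Let $\Phi_{s,k}(w)$ be the sum of $\phi_k^{\mathcal S}(w)$ over all cells of level $s$, with each motion extended by zero. Extend the motions of $\mathcal W_0$ by zero as well, and put
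$$
\mathcal W=\mathcal W_0+\sum_{s=1}^r\sum_{k=1}^7\operatorname{Im}\Phi_{s,k}.
$$
Then $\operatorname{Im}B\subseteq\mathcal W$ and $\dim\mathcal W\le10+14r$. The motion $\Phi_{s,0}(w)$ gives velocity $\nu w$ to every agent of $Q_{s-1}$, so it also lies in $\mathcal W$.

Let $v\in\mathcal W$. Its restriction to a cell $\mathcal S$ of level $s$ is $\sum_{k=0}^7\phi_k^{\mathcal S}(w_{s,k})$, with vectors $w_{s,k}$ that do not depend on $\mathcal S$. By Lemma 12, the cells of level $s$ together contribute an element of $\mathcal W$ to $Lv$. By Lemma 11, so does the base. The ties contribute nothing, because all agents of $Q_s$ have the same velocity. Thus $\mathcal W$ is invariant and contains $\mathcal C$.

*Consequences.* Taking $r=1$ proves (i). For (ii), take $\nu=\lfloor(\Delta-5)/6\rfloor$. Then $\Delta\le6\nu+10\le(4\nu)^2$, so $n>(4\nu)^r\ge\Delta^{r/2}$ and $r<2\log n/\log\Delta$. ∎

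In higher dimensions, a bounded controllable dimension is easier to obtain, because agents can be rotated about an axis.

**Proposition 14 (Minimal Rigidity for $d\ge3$).** *For every $d\ge3$ and $n\ge d+2$, there is an admissible, minimally rigid framework with $\deg(i)=d$ and $\dim\mathcal C\le4d^2+d$.*

*Proof.* Take the complete framework on the actuator and the hubs of Section 4.2, with $h=\rho=1$. Place the other agents at distinct points $x=(1,z)$ with $\|z\|=1$, and join each of them to the $d$ hubs. The result is admissible and minimally rigid.

The principal submatrix $D$ of $L$ on the remote agents is block diagonal, with blocks $d\,xx^\top+\gamma\operatorname{diag}(0,I_{d-1})$. These blocks are orthogonally similar to one another and have at most three distinct eigenvalues. Let $Z$ be the image of the block of $L$ that maps hub velocities to remote agents. Then $\dim Z\le d^2$, and $Z+DZ+D^2Z$ is $D$-invariant. Adding all motions of the actuator and the hubs gives an $L$-invariant space that contains $\operatorname{Im}B$ and has dimension at most $3d^2+d(d+1)$. ∎

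## 6. Conclusion

We determined the largest hidden subspace of the linearized dynamics for infinitesimally rigid planar formations with distinct positions. For $n\ge8$, its dimension is $2n-7$ when the actuator has two neighbors and $2n-6$ when its degree is unrestricted. For infinitely many $n$, minimal rigidity lowers these values by at most a constant, and a degree bound $\Delta\ge11$ lowers them by $O(\log n/\log\Delta)$.

For $d\ge3$, we have not found the exact value of $\mathsf H_d(n)$. Theorem 7 leaves $d$ possible values when $n>(d+1)^2$. Our examples use special positions, and the axial construction places many agents close together. It remains open how the worst case changes when the agents must be well separated relative to the edge lengths.
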